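\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{OPTIMAL ERASURE ATTACKS ON INTEGRATED GRADIENTS\\ FOR ARBITRARY NEURAL NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simpson et al.\ use the symmetries of a rank-deficient first layer to change integrated gradients without changing the output of a network. We show that the most important features can be erased from the explanation, and that no condition on the first layer is needed. Let the input and the base-point be drawn independently from a uniform distribution, a Gaussian, or a noisy Lipschitz generative model in $\R^n$. For every continuous real-valued network, with high probability, a perturbation of norm $O(\sqrt{k\log(en/k)})$ preserves the output exactly and gives zero attribution to all but $O(\sqrt{k})$ of the $k$ highest-ranked features. Both orders are optimal. For a fixed base-point, we determine up to a logarithmic factor which sets of features a network can protect. For a rank-deficient first layer, we give a targeted algebraic attack at every input and base-point, with the best possible constant. The erasure attacks apply to every method that gives zero attribution to a feature at its base-point value.
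\end{abstract}

\section{Introduction}

Attribution methods explain a prediction of a neural network by scoring the input features. Integrated gradients \cite{sundararajan} is among the most widely used. A user typically reads only the few highest scores, so an adversary who removes those features from an explanation, while keeping the prediction, changes the reasons that the user sees.

Simpson et al.\ \cite{simpson24} introduced an algebraic approach to such attacks. If the first layer of a network has weight matrix $W$, then translations by $\ker W$, and the linear maps fixing the rows of $W$, preserve the output. Their main result is that these symmetries give adversarial examples for integrated gradients. The result has two limitations. It concludes only that two explanations are unequal. It also requires the rank of $W$ to be less than the input dimension $n$, since otherwise both groups are trivial. In this work we address both limitations.

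We make three contributions:
\begin{enumerate}
\item Under the hypotheses of \cite{simpson24}, we make the attack targeted. If $W$ has rank $r$, a symmetry can erase all but $r$ of any $k$ features, at every input and base-point. It can instead give them prescribed attributions, provided that their averaged gradients are non-zero. We find the optimal constant in the size of the perturbation (Theorem~\ref{thm:alg}).
\item Our main result removes the hypothesis on the architecture. For every continuous real-valued network, and for most inputs and base-points drawn from the data, all but $O(\sqrt{k})$ of any $k$ features can be erased by an output-preserving perturbation of norm $O(\sqrt{k\log(en/k)})$ (Theorem~\ref{thm:main}). Neither order can be improved for integrated gradients.
\item For a fixed base-point, such as zero, we show that the sets of features which cannot be moved to the base-point, or close to it, form a small family in the sense of Kahn and Kalai (Theorem~\ref{thm:fixed}). The converse holds up to a logarithmic factor.
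\end{enumerate}

Section 2 reviews related work, and Section 3 defines erasure for base-point methods. Section 4 gives the algebraic attack. In Section 5 we prove two geometric results, which take the place of the symmetry group for an arbitrary network. Section 6 derives the attacks from them and shows by examples that they are optimal. Section 7 lists open problems. Background on concentration of measure can be found in \cite{ledoux}.

\section{Adversarial Examples for Explainability Models}

We use the notion of adversarial example from \cite{simpson24}. All norms are Euclidean.

\begin{definition}\label{def:adv}
Let $F$ be a neural network, $\phi$ an explainability model and $\varepsilon>0$. A point $\tilde x$ is an adversarial example at $x$ if
\begin{enumerate}
\item $\|\tilde x-x\|\le\varepsilon$,
\item $F(\tilde x)=F(x)$,
\item the explanations given by $\phi$ at $\tilde x$ and at $x$ differ.
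\end{enumerate}
\end{definition}

Ghorbani et al.\ \cite{ghorbani} proposed the goal of demoting the $k$ highest-ranked features, and Dombrowski et al.\ \cite{dombrowski} that of reaching a chosen explanation. Both use numerical optimisation, and they preserve either the label or the approximate output. Wang and Kong \cite{wang} bound the change in an explanation from above. Impossibility theorems are known for other tasks, namely recourse \cite{fokkema} and inference of model behaviour \cite{bilodeau}.

The closest work is \cite{simpson24} and its sequel \cite{simpson25}. The sequel extends the algebraic attack to further explainability models. Its groups again come from a rank-deficient first layer, and its attack theorem for base-point methods assumes that the two attributions coincide only on a set of measure zero. Perturbations in the kernel of a layer are also studied by Chen et al.\ \cite{chen}.

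We take the idea of attacking an arbitrary model through concentration of measure from work on adversarial examples for classifiers \cite{fawzi,mahloujifar,shafahi}. Our model of the data is a variant of that of Fawzi et al.\ \cite{fawzi}. Those works move the input into a set of substantial probability in order to change the output. Here the output must be preserved exactly and many coordinates must take prescribed values. The target set therefore usually has probability zero, and the coordinates to be prescribed depend on the input.

\section{Base-Point Methods}

Write $[n]=\{1,\dots,n\}$, and let $x_J$ be the restriction of $x\in\R^n$ to $J\subseteq[n]$. For a real-valued network $F$ and a base-point $x'$, integrated gradients is
\[
\IG(x,x',F)=(x-x')\odot\bar g(x),\qquad
\bar g(x)=\int_0^1\nabla F(x'+t(x-x'))\,\dd t,
\]
where $\odot$ is the entrywise product. As in \cite{simpson24}, the clean and the perturbed input are explained with the same base-point.

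Borrowing the term from \cite{lundberg}, we say that a method $\phi(x,x',F)\in\R^n$ satisfies \emph{missingness} if
\begin{equation}\label{eq:missing}
x_i=x_i'\quad\Longrightarrow\quad\phi_i(x,x',F)=0.
\end{equation}
This holds for integrated gradients and for every path method whose paths are monotone in each coordinate. It also holds for occlusion and for the Shapley value, when absent features are set to their values at $x'$.

\begin{definition}\label{def:erase}
A set $J\subseteq[n]$ is \emph{$\varepsilon$-erasable} at $(x,x')$ if there is a point $\tilde x$ with
\[
\|\tilde x-x\|\le\varepsilon,\qquad F(\tilde x)=F(x),\qquad \tilde x_J=x'_J.
\]
\end{definition}

At this one point $\tilde x$, every method satisfying (\ref{eq:missing}) gives zero attribution to all of $J$. Thus $\tilde x$ is an adversarial example for each such method with $\phi_J(x,x',F)\ne0$.

\section{Targeted Attacks from the Symmetries of Neural Networks}

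In this section $F(x)=f(Wx+b)$, where $W$ has rank $r$. Any number of outputs is allowed. All of them will be preserved, and $\IG$ and $\bar g$ refer to any one of them. The attacks of \cite{simpson24} are $\tilde x=x+u$ with $u\in\ker W$, and $\tilde x=g^{\top}x$ with $Wg^{\top}=W$. In both cases $\tilde x-x\in\ker W$, so it suffices to study translations. We begin with an elementary identity.

\begin{proposition}\label{prop:shift}
For all $x,x'\in\R^n$ and $u\in\ker W$,
\[
\IG(x+u,x',F)=\IG(x,x',F)+u\odot\bar g(x).
\]
\end{proposition}

\begin{proof}
The gradient $\nabla F(z)=W^{\top}\nabla f(Wz+b)$ depends only on $Wz$. This remains true for ReLU networks with the gradient computed by backpropagation. Hence $\bar g(x+u)=\bar g(x)$.
\end{proof}

\begin{remark}
It follows that these symmetries give an adversarial example precisely when $\bar g_i(x)\ne0$ for some $i$ such that the basis vector $e_i$ is outside the row space of $W$. This condition must be added to \cite[Example 2]{simpson24}, as $F(x)=x_1$ with $W=e_1^{\top}$ shows.
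\end{remark}

We now determine how much of an explanation can be prescribed, and at what cost. The proof uses the volume sampling technique of Deshpande et al.\ \cite{deshpande}; related averages are computed in \cite{avron}.

\begin{theorem}\label{thm:alg}
Let $T\subseteq[n]$ have $k$ elements, let $1\le j\le k-r$, and let $v\in\R^T$. There are $J\subseteq T$ with $|J|=j$ and $u\in\ker W$, supported in $T$, such that
\begin{equation}\label{eq:alg}
u_J=v_J,\qquad \|u\|\le\sqrt{\frac{j}{k-r-j+1}}\;\|v\|.
\end{equation}
Consequently, for every $x$ and $x'$, the point $\tilde x=x+u$ satisfies $F(\tilde x)=F(x)$ and the following.
\begin{enumerate}
\item If $v=x'_T-x_T$, then every method satisfying missingness vanishes on $J$ at $\tilde x$.
\item If $\tau\in\R^T$, and $\bar g_i(x)\neq0$ and $v_i=(\tau_i-\IG_i(x,x',F))/\bar g_i(x)$ for all $i\in T$, then $\IG_J(\tilde x,x',F)=\tau_J$.
\end{enumerate}
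The constant in (\ref{eq:alg}) is the best possible for all $r\ge1$, $k$ and $j$.
\end{theorem}

\begin{proof}
The vectors of $\ker W$ supported in $T$ form a subspace of $\R^T$ of dimension $N\ge k-r$. Let $Q$ be the orthogonal projection onto it, and let $Q_J$ be the principal submatrix indexed by a set $J\subseteq T$ of size $j$. If $\det Q_J>0$, put $u^J=Qc$, where $c_J=Q_J^{-1}v_J$ and $c$ vanishes outside $J$. Then $u^J\in\ker W$ agrees with $v$ on $J$, and $\|u^J\|^2=c^{\top}Qc=v_J^{\top}Q_J^{-1}v_J$. By the matrix determinant lemma,
\[
\det(Q_J+v_Jv_J^{\top})-\det Q_J=\det(Q_J)\,\|u^J\|^2.
\]
When $\det Q_J=0$, the left-hand side is still non-negative.

Let $s_j(\cdot)$ denote the sum of the principal $j\times j$ minors. Up to sign it is a coefficient of the characteristic polynomial, so we may compute it in an orthonormal eigenbasis of $Q$. This gives $\sum_J\det Q_J=s_j(Q)=\binom Nj$, and
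\begin{align*}
\sum_{J:\,\det Q_J>0}\det(Q_J)\,\|u^J\|^2
&\le s_j(Q+vv^{\top})-s_j(Q)\\
&=\binom{N-1}{j-1}\|Qv\|^2+\binom{N}{j-1}\|v-Qv\|^2
\le\binom N{j-1}\|v\|^2.
\end{align*}
If $J$ is drawn with probability $\det(Q_J)/\binom Nj$, we therefore have $\E\|u^J\|^2\le j\|v\|^2/(N-j+1)$. Since $N\ge k-r$, this proves (\ref{eq:alg}). Statements 1 and 2 follow from (\ref{eq:missing}) and Proposition~\ref{prop:shift}.

For optimality, let $T=[k]$ and let $W$ have rows $e_1,\dots,e_{r-1}$ and $e_r+\dots+e_k$. Take $v_i=\theta>0$ for $i<r$ and $v_i=1$ for $r\le i\le k$. Suppose that $u\in\ker W$ agrees with $v$ on a set $J$ of size $j$. Since $u_i=0$ for $i<r$, we have $J\subseteq\{r,\dots,k\}$. The other $k-r-j+1$ coordinates of $u$ in this range sum to $-j$. Hence
\[
\|u\|^2\ge j+\frac{j^2}{k-r-j+1}=\frac{j\,(k-r+1)}{k-r-j+1},
\]
while $\|v\|^2\to k-r+1$ as $\theta\to0$.
\end{proof}

\section{The Level Sets of Neural Networks}

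When $W$ has rank $n$, the groups of Section 4 are trivial, and we must move within the level set of $F$ itself. We will find one suitable point where $F$ is large and one where it is small, and interpolate between them. This section constructs such points in an arbitrary closed set of non-negligible probability. No small perturbation preserves the output at a strict local maximum, so we can hope to attack only most inputs. We therefore specify a class of data distributions.

\begin{definition}\label{def:regular}
Let $\sigma>0$ and $\Lambda\ge1$. A distribution on $\R^n$ is \emph{$(\sigma,\Lambda)$-regular} if it is the law of
\[
x=\psi(y):=(\psi_1(y_1),\dots,\psi_n(y_n)),\qquad y=D(\zeta)+\xi.
\]
Here $\zeta\in\R^d$ and $\xi\in\R^n$ are independent standard Gaussian vectors, $D:\R^d\to\R^n$ is $\sqrt{\Lambda^2-1}$-Lipschitz, and each $\psi_i:\R\to\R$ is $\sigma$-Lipschitz.
\end{definition}

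The uniform distribution on $[0,1]^n$ is $(1/\sqrt{2\pi},1)$-regular: take $D=0$ and let $\psi_i$ be the normal distribution function. A non-degenerate Gaussian is regular, with $\sigma^2$ the least eigenvalue of its covariance and $\Lambda^2$ the condition number. So is the output of a Lipschitz decoder with Gaussian noise, whether or not it is clipped to a valid range. In particular, the features need not be independent.

We write $\nu$ for the law of $y$, and $\Omega=\psi(\R^n)$ for the range of the data, which is a product of intervals. The map $(\zeta,\xi)\mapsto y$ is $\Lambda$-Lipschitz, and $\psi$ is $\sigma$-Lipschitz.

We use the following classical inequalities, valid for all $s\ge0$. Let $\gamma$ be the standard Gaussian measure in any dimension, $U$ a Borel set and $h$ a $\Lambda$-Lipschitz function. Then \cite{maurey,ledoux}
\begin{gather}
\gamma(U)\,\gamma\{\dist(\cdot,U)\ge s\}\le e^{-s^2/4},\label{eq:gauss}\\
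\mathrm{Var}_\gamma(h)\le\Lambda^2,\qquad \gamma\{h>\E_\gamma h+\Lambda s\}\le e^{-s^2/2}.\label{eq:lip}
\end{gather}
Talagrand's inequality \cite[Section 4.1]{talagrand} states that, for a product probability measure $\pi$ on $\R^n$ and a non-empty compact set $C$,
\begin{equation}\label{eq:tal}
\pi(C)\,\pi\{d_{\mathrm c}(\cdot,C)\ge s\}\le e^{-s^2/4},\qquad
d_{\mathrm c}(y,C):=\sup_{\omega\ge0,\ \|\omega\|\le1}\ \min_{z\in C}\sum_{i:\,z_i\ne y_i}\omega_i.
\end{equation}

Fix $0<\alpha\le1/3$. For $1\le k\le n$ put
\[
\beta_k=k\log\frac{2en}{k}+\log\frac1\alpha,\qquad
R_k=7\Lambda\sqrt{\beta_k+k\log\Lambda}.
\]
Then $\beta_k\ge k$, and the bound $\binom nk\le(en/k)^k$ gives
\begin{equation}\label{eq:union}
\sum_{\emptyset\ne J\subseteq[n]}e^{-\beta_{|J|}}\le\alpha\sum_{k=1}^n2^{-k}<\alpha.
\end{equation}

The first proposition finds a large subset of a set $A$ whose points can serve as donors. Any coordinates of a donor can be copied into a typical point, and a small correction to the other coordinates brings the result into $A$.

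\begin{proposition}\label{prop:splice}
Let $A\subseteq\R^n$ be closed, with $\nu(A)\ge3\alpha$. There is a compact set $C\subseteq A$ with $\nu(C)>\alpha$ and the following property. For every $z\in C$ and every $J\subseteq[n]$ of size $k\ge1$, with probability at least $1-2e^{-\beta_k}$ over $y\sim\nu$, there is a point $w$ with
\begin{equation}\label{eq:splice}
w\in A,\qquad w_J=z_J,\qquad \|w-y\|\le R_k.
\end{equation}
\end{proposition}

\begin{proof}
Fix $J$ of size $k$. Let $B_J\subseteq\R^J$ be the closed ball with centre $\E y_J$ and radius $\Lambda\sqrt{6\beta_k}$. The variance bound in (\ref{eq:lip}) gives $\E\|y_J-\E y_J\|\le\Lambda\sqrt k$. Since $\sqrt k+\sqrt{2\beta_k}\le\sqrt{6\beta_k}$, the tail bound in (\ref{eq:lip}) gives
\begin{equation}\label{eq:ball}
\Prob(y_J\notin B_J)\le e^{-\beta_k}.
\end{equation}

We next bound the measure of the points of $A$ that lie in thin sections. For $v\in\R^J$ let $m_J(v)=\Prob((v,y_{J^c})\in A)$, and put
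\[
\theta_k=\Lambda^{-k}e^{-4\beta_k},\qquad
E_J=\{z\in A:\ z_J\in B_J,\ m_J(z_J)<\theta_k\}.
\]
Given $\zeta$ and $\xi_{J^c}$, the vector $y_{J^c}$ is fixed and $y_J$ has density at most $(2\pi)^{-k/2}$. By Fubini's theorem,
\[
\nu(E_J)\le(2\pi)^{-k/2}\int_{B_J\cap\{m_J<\theta_k\}}m_J(v)\,\dd v
\le(2\pi)^{-k/2}\,\mathrm{vol}(B_J)\,\theta_k.
\]
The density of $\mathcal N(\E y_J,\Lambda^2\Id)$ is at least $(2\pi)^{-k/2}\Lambda^{-k}e^{-3\beta_k}$ on $B_J$. Hence $(2\pi)^{-k/2}\mathrm{vol}(B_J)\le\Lambda^ke^{3\beta_k}$, and so $\nu(E_J)\le e^{-\beta_k}$.

For every non-empty $J$, remove $E_J$ and $\{z:z_J\notin B_J\}$ from $A$. By (\ref{eq:union}), the measure removed is less than $2\alpha$. What remains is a Borel set of measure greater than $\alpha$, and it contains a compact set $C$ with $\nu(C)>\alpha$.

Now let $z\in C$ and $|J|=k$. By construction, $z_J\in B_J$ and $m_J(z_J)\ge\theta_k$. Thus the set
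\[
U=\{(\zeta,\xi):\ (z_J,\,(D(\zeta)+\xi)_{J^c})\in A\}
\]
has Gaussian measure at least $\theta_k$. Apply (\ref{eq:gauss}) with $s^2=20\beta_k+4k\log\Lambda$. Except with probability at most $e^{-s^2/4}/\theta_k=e^{-\beta_k}$, the pair $(\zeta,\xi)$ is within distance $s$ of a point $(\zeta^*,\xi^*)\in U$. Let $w=(z_J,(D(\zeta^*)+\xi^*)_{J^c})$. Then $w\in A$ and $\|w_{J^c}-y_{J^c}\|\le\Lambda s$. By (\ref{eq:ball}), except with a further probability at most $e^{-\beta_k}$, both $y_J$ and $w_J$ lie in $B_J$. In that case
\[
\|w-y\|^2\le24\Lambda^2\beta_k+\Lambda^2s^2\le R_k^2.\qedhere
\]
\end{proof}

The second proposition finds a donor that agrees with a random base-point on almost all of a given set of features. It holds for all sets at once and needs no union bound, which would here cost a factor $\sqrt{k\log(en/k)}$ and make the statement vacuous.

\begin{proposition}\label{prop:match}
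Let $C$ be compact, with $\nu(C)\ge\alpha$. With probability at least $1-\alpha$ over $y'\sim\nu$, for every $T\subseteq[n]$ there is $z\in C$ such that
\[
|\{i\in T:\ z_i\ne y_i'\}|\le6\Lambda\sqrt{|T|\log(2/\alpha)}.
\]
\end{proposition}

\begin{proof}
Let $\lambda=\log(2/\alpha)$ and $\pi_\zeta=\mathcal N(D(\zeta),\Id)$, and write $y'=D(\zeta')+\xi'$. Since $\E\pi_\zeta(C)\ge2e^{-\lambda}$, the set $Z=\{\zeta:\pi_\zeta(C)\ge e^{-\lambda}\}$ has Gaussian measure at least $e^{-\lambda}$. By (\ref{eq:gauss}), except with probability at most $e^{-\lambda}$, there is $\zeta\in Z$ with $\|\zeta-\zeta'\|^2\le8\lambda$. In that case the Cauchy--Schwarz inequality gives
\[
e^{-2\lambda}\le\pi_\zeta(C)^2
\le\pi_{\zeta'}(C)\int\Big(\frac{\dd\pi_\zeta}{\dd\pi_{\zeta'}}\Big)^2\dd\pi_{\zeta'}
=\pi_{\zeta'}(C)\,e^{\|D(\zeta)-D(\zeta')\|^2}
\le\pi_{\zeta'}(C)\,e^{8(\Lambda^2-1)\lambda}.
\]
In particular $\pi_{\zeta'}(C)\ge e^{-8\Lambda^2\lambda}$.

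Given such a $\zeta'$, the law of $y'$ is the product measure $\pi_{\zeta'}$. By (\ref{eq:tal}), the conditional probability that $d_{\mathrm c}(y',C)\ge6\Lambda\sqrt\lambda$ is at most $e^{-9\Lambda^2\lambda+8\Lambda^2\lambda}\le e^{-\lambda}$. Hence $d_{\mathrm c}(y',C)<6\Lambda\sqrt\lambda$ with probability at least $1-2e^{-\lambda}=1-\alpha$. For non-empty $T$, the claim follows by taking $\omega$ to be $|T|^{-1/2}$ times the indicator of $T$.
\end{proof}

\section{Erasure Attacks on Integrated Gradients}

In this section $F:\R^n\to\R$ is an arbitrary continuous function, such as a logit or a class probability. The input $x=\psi(y)$ has a $(\sigma,\Lambda)$-regular distribution. Fix $0<\delta<1$, take $\alpha=\delta/12$ in Section 5, and put
\begin{equation}\label{eq:eps}
\varepsilon_k=\sigma R_k=7\sigma\Lambda\sqrt{k\log\frac{2e\Lambda n}{k}+\log\frac{12}{\delta}}.
\end{equation}
This quantity increases with $k$ and does not depend on $F$.

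Choose quantiles $a^-$ and $a^+$ of $F(x)$ such that
\[
\Prob(F(x)<a^-)\le3\alpha\le\Prob(F(x)\le a^-),\qquad
\Prob(F(x)>a^+)\le3\alpha\le\Prob(F(x)\ge a^+).
\]
Then
\begin{equation}\label{eq:middle}
\Prob(a^-\le F(x)\le a^+)\ge1-6\alpha.
\end{equation}
The closed sets $A^-=\{F\circ\psi\le a^-\}$ and $A^+=\{F\circ\psi\ge a^+\}$ have $\nu$-measure at least $3\alpha$. Let $C^\pm\subseteq A^\pm$ be the compact sets given by Proposition~\ref{prop:splice}.

We first consider a base-point sampled from the data. For uniform data, this is the uniform base-point of \cite{sturmfels,simpson24}.

\begin{theorem}\label{thm:main}
Let $F:\R^n\to\R$ be continuous, and let $x$ and $x'$ be independent samples from a $(\sigma,\Lambda)$-regular distribution. With probability at least $1-\delta$, every $T\subseteq[n]$ has a subset $J$ such that
\begin{equation}\label{eq:survive}
|T\setminus J|\le12\Lambda\sqrt{|T|\log(24/\delta)}
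\end{equation}
and every non-empty $I\subseteq J$ is $\varepsilon_{|I|}$-erasable at $(x,x')$. The perturbed points can be taken in $\Omega$.
\end{theorem}

\begin{proof}
Write $x=\psi(y)$ and $x'=\psi(y')$, with $y,y'\sim\nu$ independent. Call a non-empty set $I$ \emph{matched} if each of $C^-$ and $C^+$ contains a point that agrees with $y'$ on $I$. This depends only on $y'$. Consider three events.
\begin{enumerate}
\item $a^-\le F(x)\le a^+$. By (\ref{eq:middle}), this fails with probability at most $6\alpha$.
\item The conclusion of Proposition~\ref{prop:match} holds for both $C^-$ and $C^+$. This fails with probability at most $2\alpha$.
\item For every matched $I$, there are $w^\pm\in A^\pm$ with $w^\pm_I=y'_I$ and $\|w^\pm-y\|\le R_{|I|}$. Conditionally on $y'$, Proposition~\ref{prop:splice} and (\ref{eq:union}) show that this fails with probability at most $4\alpha$.
\end{enumerate}
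All three hold with probability at least $1-12\alpha=1-\delta$. Assume that they do.

Given $T$, take the points $z^\pm\in C^\pm$ provided by event 2, and let $J=\{i\in T:z_i^-=z_i^+=y_i'\}$. Then (\ref{eq:survive}) holds, and every non-empty $I\subseteq J$ is matched. For such an $I$, take $w^\pm$ from event 3 and put $x^\pm=\psi(w^\pm)$. Both points lie in the convex set
\[
\{z\in\Omega:\ z_I=x'_I,\ \|z-x\|\le\varepsilon_{|I|}\}.
\]
By event 1, $F(x^-)\le a^-\le F(x)\le a^+\le F(x^+)$. The intermediate value theorem gives a point $\tilde x$ on the segment from $x^-$ to $x^+$ with $F(\tilde x)=F(x)$.
\end{proof}

Since the theorem covers all sets $T$ simultaneously, the adversary may choose $T$ after seeing the explanation.

\begin{corollary}\label{cor:top}
In the setting of Theorem~\ref{thm:main}, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item For every $k$ and every method satisfying missingness, there is $\tilde x\in\Omega$ with $F(\tilde x)=F(x)$ and $\|\tilde x-x\|\le\varepsilon_k$, at which at most $12\Lambda\sqrt{k\log(24/\delta)}$ of the $k$ features ranked highest at $x$ have non-zero attribution.
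\item The singleton $\{i\}$ is $\varepsilon_1$-erasable for all but at most $144\Lambda^2\log(24/\delta)$ features $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
For statement 1, let $T$ consist of the $k$ highest-ranked features and erase $J$, taking $\tilde x=x$ if $J$ is empty. For statement 2, let $T$ consist of the features that are not $\varepsilon_1$-erasable. Then $J$ is empty, and (\ref{eq:survive}) bounds $|T|$.
\end{proof}

For uniform data on $[0,1]^n$, two samples are typically about $\sqrt{n/6}$ apart. If $\delta$ is fixed, $k\to\infty$ and $k=o(n)$, then a vanishing fraction of this distance erases all but a vanishing fraction of the top $k$ features. The numerical constants have not been optimised, but the next two examples show that the orders are correct. They apply to every attack on integrated gradients, whether or not it moves features to the base-point. In both, $x$ and $x'$ are independent standard Gaussian vectors, so that $\sigma=\Lambda=1$. Features are ranked by absolute attribution, and $c$ denotes a positive absolute constant.

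\begin{example}[The size of the perturbation is optimal]
Let $F(x)=x_1+\dots+x_n$, so that $\IG(x,x',F)=x-x'$. Let $k\le n/16$, and define $s$ by $\Prob(|x_1-x_1'|\ge s)=8k/n$. The usual lower bound on the Gaussian tail gives $s\ge c\sqrt{\log(en/k)}$. The number of $i$ with $|x_i-x_i'|\ge s$ is binomial with mean $8k$. By Chebyshev's inequality, it is at least $k$ with probability at least $5/6$. In that case, every $\tilde x$ at which $\IG$ vanishes on at least half of the top $k$ features satisfies
\[
\|\tilde x-x\|\ge c\sqrt{(k/2)\log(en/k)}.
\]
\end{example}

\begin{example}[The number of surviving features is optimal]
Let $F(x)=\sum_{i\le k}\tanh x_i$. Then $\IG_i(x,x',F)=\tanh x_i-\tanh x_i'$ for $i\le k$, and the other attributions vanish. The difference $F(x)-F(x')$ is a sum of $k$ independent copies of a bounded symmetric variable without atoms. By the central limit theorem, for a sufficiently small $c$ we have $|F(x)-F(x')|\ge c\sqrt k$ with probability at least $5/6$, for every $k$. If $F(\tilde x)=F(x)$, the attributions at $\tilde x$ sum to $F(x)-F(x')$, and each has absolute value less than $2$. Hence at least $c\sqrt k/2$ of the top $k$ features keep a non-zero attribution, however large the perturbation.
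\end{example}

Two hypotheses of Theorem~\ref{thm:main} cannot be dropped either.

\begin{example}[Two outputs]\label{ex:two}
Let the data be uniform on $[0,1]^n$. Let $E$ be a finite union of disjoint closed cubes of side at most $\delta/(2n)$, with $\Prob(x\in E)\ge1-\delta$. Put $F=(\dist(\cdot,E),F_2)$, where $F_2$ is continuous and takes a different constant value on each cube. The level set through a point of $E$ is a single cube. With probability at least $1-\delta$, we also have $|x_i-x_i'|>\delta/(2n)$ for all $i$. Thus, with probability at least $1-2\delta$, no feature is erasable at any cost.
\end{example}

\begin{example}[A fixed base-point]\label{ex:zero}
Let the data be uniform on $[0,1]^n$, and let $x'=0$ and $F(x)=x_1\cdots x_n$. Then $F(x)>0$ almost surely, so no feature is erasable at any cost.
\end{example}

The obstruction in Example~\ref{ex:zero} is that the data never take the base-point values. For a fixed base-point we therefore introduce a tolerance $\eta\ge0$, and assume that for some $p>0$
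\begin{equation}\label{eq:near}
\Prob(|x_i-x_i'|\le\eta\mid\zeta)\ge p\quad\text{almost surely, for all }i.
\end{equation}
For uniform data on $[0,1]^n$, this holds with $p=\eta$ for every $x'\in[0,1]^n$ and $0<\eta\le1$. For data clipped at zero and the zero base-point, it can hold with $\eta=0$.

We need the theorem of Park and Pham \cite{parkpham}, formerly the Kahn--Kalai conjecture, in the form proved by Bell \cite[Theorem 3]{bell}. A family $\mathcal H$ of subsets of $[n]$ is \emph{$q$-small} if there is a family $\mathcal P$ with $\sum_{S\in\mathcal P}q^{|S|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal P$. Let $X_p\subseteq[n]$ contain each element independently with probability $p$. The theorem states that if the members of $\mathcal H$ have at most $\ell$ elements, $\mathcal H$ is not $q$-small, and $p=48q\log_2(\ell/\alpha)$, then $X_p$ contains a member of $\mathcal H$ with probability greater than $1-\alpha$.

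\begin{theorem}\label{thm:fixed}
Let $F:\R^n\to\R$ be continuous, let $x$ have a $(\sigma,\Lambda)$-regular distribution, and let $x'$ be a fixed base-point satisfying (\ref{eq:near}). Let $1\le k\le n$. There is a family $\mathcal P$ of non-empty subsets of $[n]$, not depending on $x$, such that
\[
\sum_{S\in\mathcal P}q^{|S|}\le1,\qquad q=\frac{p}{48\log_2(24k/\delta)},
\]
and such that the following hold. Call $T$ \emph{unprotected} if $|T|=k$ and $T$ contains no member of $\mathcal P$.
\begin{enumerate}
\item With probability at least $1-\delta$, for every unprotected $T$ there is $\tilde x\in\Omega$ with $F(\tilde x)=F(x)$, $\|\tilde x-x\|\le\varepsilon_k$, and $|\tilde x_i-x_i'|\le\eta$ for all $i\in T$. In particular, $T$ is $\varepsilon_k$-erasable if $\eta=0$.
\item Suppose that $F$ is $K$-Lipschitz and that $F(x)$ has a density bounded by $M$. With probability at least $1-\delta-2KM\eta\sqrt k$, every unprotected $T$ is $(\varepsilon_k+\eta\sqrt k)$-erasable.
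\end{enumerate}
\end{theorem}

\begin{proof}
For $z\in\R^n$ let $X(z)=\{i:|\psi_i(z_i)-x_i'|\le\eta\}$. For each sign, let $\mathcal H^\pm$ be the family of $k$-element sets that are not contained in $X(z)$ for any $z\in C^\pm$. If $y\in C^\pm$, then $X(y)$ contains no member of $\mathcal H^\pm$. Given $\zeta$, the events $i\in X(y)$ are independent and have probability at least $p$, so $X(y)$ stochastically dominates $X_p$. Therefore
\[
\Prob(X_p\text{ contains a member of }\mathcal H^\pm)\le1-\nu(C^\pm)<1-\alpha.
\]
By Bell's theorem with $\ell=2k$, each $\mathcal H^\pm$ is $q$-small. Let $\mathcal P^\pm$ be the corresponding families, and put $\mathcal P=\mathcal P^-\cup\mathcal P^+$. Neither family contains the empty set, which would contribute $1$ to a sum bounded by $1/2$.

An unprotected set $T$ belongs to neither $\mathcal H^-$ nor $\mathcal H^+$. We may thus fix points $z^\pm\in C^\pm$, depending only on $T$, with $T\subseteq X(z^\pm)$. By Proposition~\ref{prop:splice} and (\ref{eq:union}), except with probability at most $4\alpha$, for every unprotected $T$ there are $w^\pm\in A^\pm$ with $w^\pm_T=z^\pm_T$ and $\|w^\pm-y\|\le R_k$. The points $x^\pm=\psi(w^\pm)$ satisfy $F(x^-)\le a^-$ and $F(x^+)\ge a^+$. They lie in the convex set
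\[
\{z\in\Omega:\ \|z-x\|\le\varepsilon_k,\ |z_i-x_i'|\le\eta\text{ for all }i\in T\}.
\]
Statement 1 follows from (\ref{eq:middle}) and the intermediate value theorem.

For statement 2, replace the coordinates of $x^\pm$ in $T$ by those of $x'$ before interpolating. This moves each point by at most $\eta\sqrt k$, and changes its value by at most $K\eta\sqrt k$. The intermediate value theorem still applies if
\[
a^-+K\eta\sqrt k\le F(x)\le a^+-K\eta\sqrt k.
\]
Compared with (\ref{eq:middle}), this excludes two further intervals of values of $F(x)$, each of probability at most $KM\eta\sqrt k$.
\end{proof}

For $k=1$, at most $48\log_2(24/\delta)/p$ features are protected, whatever the dimension and the network. More generally, the top $k$ features are unlikely to be protected if they vary enough from one input to another. We express this through the spread condition of \cite{talagrand10}.

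\begin{corollary}\label{cor:zero}
Let $x$ be uniform on $[0,1]^n$ and let $x'\in[0,1]^n$ be any fixed base-point. Let $F$ be $K$-Lipschitz, and let $F(x)$ have a density bounded by $M$. Suppose that the set $T(x)$ of the $k$ highest-ranked features satisfies $\Prob(S\subseteq T(x))\le\rho^{|S|}$ for all $S$, where
\[
\rho\le\frac{\delta^2}{48\,(1+2KM\sqrt k)\log_2(24k/\delta)}.
\]
Then, with probability at least $1-3\delta$, the whole of $T(x)$ is $(\varepsilon_k+\sqrt k)$-erasable.
\end{corollary}

\begin{proof}
Apply statement 2 of Theorem~\ref{thm:fixed} with $p=\eta=\delta/(1+2KM\sqrt k)$. It fails with probability at most $2\delta$. Since $\rho\le\delta q$ and the members of $\mathcal P$ are non-empty, $T(x)$ contains one of them with probability at most $\sum_{S\in\mathcal P}\rho^{|S|}\le\delta$.
\end{proof}

For instance, if $T(x)$ is uniformly distributed, one may take $\rho=k/n$. For bounded $KM$ and fixed $\delta$, the condition then holds for large $n$ whenever $k^{3/2}\log(2k)=o(n)$. Our last example is the converse to statement 1 of Theorem~\ref{thm:fixed}.

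\begin{example}[Every small family can be protected]
Let the features be independent, with $\Prob(|x_i-x_i'|\le\eta)=p$ for all $i$. Let $\mathcal P$ be any non-empty family with $\sum_{S\in\mathcal P}p^{|S|}\le\delta$, and consider the ReLU network
\[
F(x)=\min_{S\in\mathcal P}\ \sum_{i\in S}\max\{|x_i-x_i'|-\eta,\,0\}.
\]
By the union bound, $F(x)>0$ with probability at least $1-\delta$. However, $F$ vanishes at every point that is within $\eta$ of $x'$ in all coordinates of some member of $\mathcal P$. So, with probability at least $1-\delta$, the attack in statement 1 is impossible for every $T$ containing a member of $\mathcal P$. For fixed $\delta$, the gap between the theorem and this converse is only the factor $O(\log 2k)$ between $q$ and $p$.
\end{example}

\section{Conclusions and Future Work}

We have shown that attacks on integrated gradients which preserve the output exactly do not depend on a rank-deficient first layer. For regular data and a sampled base-point, every continuous real-valued network allows almost all of its highest-ranked features to be erased. We found the optimal order of both the perturbation and the number of exceptions. For a fixed base-point we described the sets of features that can be protected, and in the algebraic setting we obtained a targeted attack with the optimal constant.

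Three questions remain. First, the attack of Theorem~\ref{thm:alg} is explicit, whereas Theorems~\ref{thm:main} and~\ref{thm:fixed} prove existence only, and we do not know whether their perturbations can be found in polynomial time. Second, in view of Example~\ref{ex:two}, it is natural to ask which networks with a full-rank first layer allow several outputs to be preserved at once. Third, methods that average over several base-points do not satisfy missingness, and attacking them will require a different argument.

\end{document}
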